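# Context Tree Selection: The Price of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized maximum likelihood estimator of a context tree depends on the penalty $f$ charged per leaf and on the bound $d$ imposed on the height of the candidate trees. We determine how large $f$ must be, given $d$, for this estimator to be strongly consistent for every stationary ergodic process. On every finite alphabet, and up to an additive term of order $\log\log n$, the minimal penalty is $\log d\,(1-\log d/\log n)$ when $d\le\sqrt n$, and $\frac14\log n$ when $d\ge \sqrt n$. Thus, when the height is unrestricted, the penalty $c\log n$ is universally consistent for $c>1/4$ and is not for $c<1/4$. The upper bound comes from a finite horizon deviation inequality that uses no mixing or non-nullness condition. The lower bound is attained, for all $d$ at once, by a single regenerative process.

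**Keywords:** context trees, penalized maximum likelihood, minimal penalty, strong consistency, Bayesian information criterion, deviation inequalities

## 1. Introduction

Context tree models go back to Rissanen [14], and are also known as variable length Markov chains [3]. In these models the law of the next symbol is determined by a suffix of the past, called its context, whose length may vary. The contexts are the leaves of a possibly infinite tree $T_0$, which one wants to recover from a sample of size $n$.

A standard estimator maximizes the log-likelihood minus $f$ times the number of leaves, over the trees of height at most $d$. It is called *strongly consistent* if, for every $K$, it eventually agrees with $T_0$ on the first $K$ levels, almost surely. A small penalty and a large height bound both help to reveal dependence, and both increase the risk of reporting dependence that is not there. The basic calibration problem is to know which pairs $(d,f)$ are safe.

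Csiszár and Talata [6] proved that the BIC penalty $f=\frac{|A|-1}{2}\log n$, where $A$ is the alphabet, is strongly consistent for all stationary ergodic processes when $d\to\infty$ and $d=o(\log n)$. The restriction on $d$ was removed by Garivier [8] for finite trees, and by Talata and Duncan [16] in general. Garivier and Leonardi [9], whose framework we use, obtained a finite sample bound on over-estimation that requires no assumption on the process. For unrestricted trees their bound becomes informative when $f$ exceeds about $2|A|^2\log n$. Data-driven choices of the constant in front of $\log n$ are studied in [7, 10].

These results give sufficient conditions, and the related problem of Markov order estimation suggests that much less should be needed. There, any positive multiple of $\log n$ is consistent without a bound on the order [4]. A multiple of $\log\log n$ is enough under a logarithmic bound, and nothing of smaller order can be used [11]. The question raised in [4, 5] is whether a penalty of order $\log n$ is the price for dropping the a priori bound.

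In this article we answer that question for context trees of stationary ergodic processes, and we compute the price. The minimal penalty is
$$
\log d_*\Bigl(1-\frac{\log d_*}{\log n}\Bigr)+O(\log\log n),\qquad d_*=\min\{d,\sqrt n\}.
$$
So a multiple of $\log\log n$ suffices when $d$ is any fixed power of $\log n$. For $d=n^\gamma$ with $0<\gamma\le 1/2$, the critical penalty is $\gamma(1-\gamma)\log n$. Beyond $\sqrt n$ it stays at $\frac14\log n$, whatever the size of the alphabet. To our knowledge, it was not known that any positive multiple of $\log n$ could fail to be strongly consistent. The process on which it fails is regenerative and has almost surely finite contexts, and the estimator over-estimates a fixed context of length three for *all* large $n$.

Two ideas in the proofs come from online learning. The lower bound adapts the sequential search that makes threshold functions hard to learn [12, 1]. In the upper bound, a model chosen in hindsight is imitated by a predictable strategy that receives some advice, as in the sequential covers of [2, 13]. What is specific to context trees is that the regressors are the successive pasts of one sequence. A process must spend time in order to return to a deep node, and this constraint produces the formula above.

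Section 2 gives the definitions and the statements, and Section 3 the proofs. Section 4 comments on the results. Three auxiliary estimates are proved in Appendix A.

## 2. Notations and results

Let $A$ be a finite alphabet containing the symbols $0$ and $1$. Logarithms are natural unless a base is shown, and $D(\cdot\,;\cdot)$ is the Kullback-Leibler divergence. The length of a word $w$ is $|w|$. We write $s\preceq w$ when $s$ is a suffix of $w$, and $s\prec w$ when it is a proper suffix.

A *tree* is a set of words, its *leaves*, none of which is a proper suffix of another. The proper suffixes of the leaves are the *internal nodes*, and the largest length of a leaf is the *height*. The truncation $T|_K$ consists of the leaves of length at most $K$ and the internal nodes of length $K$.

Let $\{X_t: t\in\mathbb Z\}$ be a stationary ergodic process on $A$, and let $\mathcal F_t=\sigma(X_u:u\le t)$. Write $p(w)=\mathbb P(X_1^{|w|}=w)$, and $p(a|w)=p(wa)/p(w)$ when $p(w)>0$.

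**Definition 2.1.** A word $s$ with $p(s)>0$ is a (finite) *context* if $p(\cdot|v)=p(\cdot|s)$ for every $v\succeq s$ with $p(v)>0$, and no proper suffix of $s$ has this property. A word of positive probability is *internal* if none of its suffixes is a context. The truncated context tree $T_0|_K$ consists of the contexts of length at most $K$ and the internal words of length $K$.

A time $t\ge1$ is a *visit* to $w$ if $X_{t-|w|}^{t-1}=w$. This event belongs to $\mathcal F_{t-1}$. If $s$ is a context, martingale convergence gives
$$
\mathbb P(X_t=a\mid\mathcal F_{t-1})=p(a|s)\quad\text{a.s. on the event that $t$ is a visit to $s$.}\tag{2.2}
$$
Let $N_n(w)$ be the number of visits $t\le n$ to $w$, and $N_n(w,a)$ the number of those with $X_t=a$. When $N_n(w)\ge 1$, put $\hat p_n(a|w)=N_n(w,a)/N_n(w)$. As in [9], the height bound satisfies $d\le n$ and the symbols $X_{-d+1},\dots,X_n$ are observed. We call the case $d=n$ *unrestricted*.

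**Definition 2.3.** Let $N_n(w)\ge1$. A *$w$-tree at time $n$* is a finite tree $S$ such that every leaf $v$ satisfies $v\succeq w$ and $N_n(v)\ge1$, and every visit $t\le n$ to $w$ is a visit to some leaf.

### 2.1. The penalized maximum likelihood criterion

For $f>0$, the score of a tree is
$$
\mathcal L_n(S)=\sum_{v\in S}\sum_{a\in A}N_n(v,a)\log\hat p_n(a|v)-|S|f .
$$
The estimator $\hat T_n(d,f)$ maximizes this score over the $\emptyset$-trees at time $n$ of height at most $d$, where $\emptyset$ is the empty word.

We use the maximizer computed by the algorithm of [6], which derives from [18]. For a word $w$ with $N_n(w)\ge 1$, set $\chi_w=1$ if some $w$-tree of height at most $d$ has a strictly larger score than $\{w\}$, and $\chi_w=0$ otherwise. Then
$$
\hat T_n(d,f)=\{w:\ N_n(w)\ge1,\ \chi_w=0,\text{ and }\chi_u=1\text{ for all }u\prec w\}.\tag{2.4}
$$
If $s$ is a context and $S$ is an $s$-tree, define the *gain*
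$$
G_n(S)=\sum_{w\in S}N_n(w)\,D\bigl(\hat p_n(\cdot|w);p(\cdot|s)\bigr).
$$
Almost surely,
$$
\mathcal L_n(S)-\mathcal L_n(\{s\})=G_n(S)-G_n(\{s\})-(|S|-1)f.\tag{2.5}
$$

### 2.2. Results

For real numbers $n>1$ and $d\ge1$, let
$$
\Phi(n,d)=\begin{cases}\log d\,\Bigl(1-\dfrac{\log d}{\log n}\Bigr)&\text{if }d\le\sqrt n,\\[2mm] \frac14\log n&\text{if }d\ge\sqrt n.\end{cases}\tag{2.6}
$$
This function is nondecreasing and $1$-Lipschitz in each of the variables $\log n$ and $\log d$.

Our first result bounds the gain of all the trees that over-estimate a given context.

**Theorem 2.7.** *There is a constant $C$, depending only on $|A|$, with the following property. Let $s$ be a context, let $\delta>0$, and let $H\ge H_0$ be an integer, where $H_0$ depends only on $|A|$ and on the smallest positive value of $p(\cdot|s)$. With probability at least $1-e^{-\delta}-5|A|/H$, the inequality*
$$
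G_n(S)\le(|S|-1)\bigl(\Phi(n,d)+C\log\log n\bigr)+\delta
$$
*holds for every $n\in(H/2,H]$ such that $N_n(s)\ge H/(\log H)^2$, every $d\le n$, and every $s$-tree $S$ at time $n$ with height at most $d$ and at least two leaves.*

Consistency follows, with no hypothesis other than stationarity and ergodicity.

**Theorem 2.8.** *There is a constant $C$, depending only on $|A|$, with the following property. For every stationary ergodic process and every $K$, there exist $d_0$ and $\epsilon>0$ such that, almost surely for all large $n$,*
$$
\hat T_n(d,f)|_K=T_0|_K
$$
*for all $d_0\le d\le n$ and all $f$ satisfying $\Phi(n,d)+C\log\log n\le f\le\epsilon n$.*

The next theorem, taken with $\rho=1$, shows that $\Phi$ cannot be improved for any $d$.

**Theorem 2.9.** *For every $\rho\ge1$ there are a constant $C$ and a stationary ergodic process with values in $\{0,1\}$ such that:*

1. *the process is regenerative and aperiodic, and its cycle length has a finite moment of order $\rho$;*
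2. *almost every past ends with a finite context, and $110$ is a context;*
3. *almost surely for all large $n$, the word $110$ is an internal node of $\hat T_n(d,f)$ for all $d\le n$ and all $f$ satisfying $0<f\le\Phi(n^{1/\rho},d)-C\log\log n$.*

For penalties of BIC type, the two theorems immediately give the following.

**Corollary 2.10.** *Let $d(n)\le n$ tend to infinity, with $\log d(n)/\log n\to\gamma$. Put $\kappa=\gamma(1-\gamma)$ if $\gamma\le1/2$, and $\kappa=1/4$ otherwise. If $c>\kappa$, then $\hat T_n(d(n),c\log n)$ is strongly consistent for every stationary ergodic process. If $0<c<\kappa$, there is a stationary ergodic process for which, almost surely, its truncation at level $4$ is wrong for all large $n$.*

**Remark 2.11.** If $d(n)\to\infty$ is bounded by a power of $\log n$, Theorem 2.8 shows that a multiple of $\log\log n$ is universally consistent. This order is optimal already for independent fair bits, by the law of the iterated logarithm (see [11]).

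**Remark 2.12.** Since Theorem 2.8 is uniform in $(d,f)$, both parameters may depend on the sample. Let $\hat d_n-1$ be the largest length, smaller than $n$, of a word visited twice by time $n$. Then $\hat d_n\to\infty$. Truncating a candidate tree at level $\hat d_n$ does not change its score, so $\hat T_n(n,f)=\hat T_n(\hat d_n,f)$. Hence the unrestricted estimator is universally consistent with the penalty $\Phi(n,\hat d_n)+C\log\log n$. This penalty is $O(\log\log n)$ whenever the longest repeat has polylogarithmic length.

## 3. Proofs

### 3.1. Proof of Theorem 2.7

Write $p=p(\cdot|s)$. If $p$ is a point mass, all gains vanish almost surely, so we assume that it is not. Throughout, $H$ is large enough in the sense of the statement. Set
$$
R=\lceil(\log H)^2\rceil,\qquad W=2HR .
$$
Let $\ell_t$ be the largest $\ell\le H$ such that $X_{t-\ell}^{t-1}=X_{t'-\ell}^{t'-1}$ for some $1\le t'<t$, with $\ell_1=0$. Thus, if $|w|\le H$, every visit $t$ to $w$ except the first has $\ell_t\ge|w|$.

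A *segment* is the set of the visits, in some subinterval of $[1,H]$, to some word $w\succeq s$ with $|w|\le H$. For a segment $U$ and a distribution $q$, put
$$
\Lambda_q(U)=\sum_{t\in U}\log\frac{q(X_t)}{p(X_t)} .
$$
Appendix A provides a deterministic set $\mathcal Q$ of at most $R^{|A|+2}$ distributions on the support of $p$, and an event $E$ of probability at least $1-5|A|/H$, on which the following hold.

**(E1)** The sum of $\ell_t$ over the visits $t\le H$ to $s$ is at most $W$.

**(E2)** Let $w\succeq s$, $|w|\le H$, $n\le H$ and $N=N_n(w)\ge1$. There is $q\in\mathcal Q$ such that
$$
\Lambda_q(\{\text{visits }t\le n\text{ to }w\})\ge N\,D(\hat p_n(\cdot|w);p)-\log R,
$$
and $|\Lambda_q(U)|\le\log R$ for every segment $U$ with $|U|<N/R$.

We shall compare $G_n(S)$ with the logarithm of a likelihood ratio martingale. The leaves of $S$ are known only at time $n$, so the martingale must be told how to find them earlier. It can be given the length of a leaf, which is cheap for short leaves. It can also be given ranks among competing words, which is cheap for long leaves because of (E1).

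**Step 1: branches and lists.** Let $v\succeq s$, with $|v|\le H$, have its first visit at time $\sigma\le H$. The *spine* of $v$ consists of the words $X_{\sigma-l}^{\sigma-1}$ with $|v|\le l\le H$. A *branch* of $v$ is a word $bu$, with $b\in A$ and $|u|<H$, such that $u$ is on the spine and $bu$ is not. Distinct branches of $v$ have no visit in common. Every visit $t$ to a branch $bu$ is a visit to $u$ later than $\sigma$, so $\ell_t\ge|u|$.

Given a number $B\ge1$, define the *mass* of a word $v\succeq s$ at time $t$ by
$$
M_t(v)=\sum_{t'\le t,\ t'\text{ visit to }v}\min\{1,\ell_{t'}/B\}.
$$
Then $M_t(v)\le N_t(v)$, and on $E$ we have $M_H(s)\le W/B$.

We use three kinds of lists of branches of $v$, each ordered by time of entry.

- In the *length list* with parameter $L$, each branch of length at most $L$ enters at its first visit.
- In the *mass list* with parameter $\eta$, each branch enters at the first of its visits at which its mass is at least $\eta$.
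- In the *count list* with parameter $\theta$, each branch enters at its $\theta$-th visit.

The state of these lists at time $t$ is $\mathcal F_{t-1}$-measurable, and the rank of an entry never changes.

**Step 2: a family of martingales.** A *description* consists of a number $B$ of the form $\min\{2^l,\sqrt W\}$ with $l\ge0$ an integer, a finite rooted ordered tree, and the following data for each vertex $i$. Here $\mathrm{ch}(i)$ is the set of children of $i$, and $k_i=|\mathrm{ch}(i)|$.

- A distribution $q_i\in\mathcal Q$ and a power of two $\theta_i\in[1,H]$.
- A set $Y_i$ of at most $k_i$ positive integers, whose least element and successive gaps are at most $2R+1$.
- Either an integer $L_i\in[1,H]$, in which case $i$ is *of the first kind*; or, for each child $j$, a number $\eta_j\in\{0,1,2,4,8,\dots\}\cap[0,H]$ and an integer $r_j\in[1,H]$, in which case $i$ is *of the second kind*.

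The *cost* $\Gamma$ of the description is the product of all its integers $L_i$ and $r_j$.

There are at most $4^k$ ordered trees with $k$ vertices, at most $R$ choices for each of $B,\theta_i,\eta_j$, and at most $(2R+2)^{k_i}$ choices for $Y_i$. Also $\sum_{l\le H}1/l\le R$. Summing over the descriptions with $k$ vertices, we get
$$
\sum\frac1\Gamma\le 4^kR\,\bigl(2R^{|A|+4}\bigr)^k\bigl((2R+2)R^2\bigr)^k\le2^{-k}R^{(|A|+9)k}.\tag{3.1}
$$

As time passes, a description attaches words to some of its vertices, which are then said to be *located*. The root is located at the first visit to $s$, and its word is $s$. Suppose that $i$ is located, with word $v_i$, and let $j$ be its $l$-th child.

- If $i$ is of the first kind, $v_j$ is the $l$-th entry of the length list of $v_i$ with parameter $L_i$.
- If $i$ is of the second kind, $v_j$ is the $r_j$-th entry of the mass list of $v_i$ with parameter $\eta_j$.

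The vertex $j$ is located as soon as $i$ is located and this entry exists.

At each visit $t$ to $s$, define a distribution $Q_t$ as follows. Start at the root. As long as the current vertex has a located child $j$ such that $t$ is a visit to $v_j$, move to the first such child. Let $i$ be the vertex where this walk stops. Consider the count list of $v_i$ with parameter $\theta_i$, in its state at time $t$. If $t$ is a visit to an entry of this list whose rank lies in $Y_i$, put $Q_t=p$. Otherwise put $Q_t=q_i$, and say that $t$ is *assigned* to $i$.

Since $Q_t$ is $\mathcal F_{t-1}$-measurable, (2.2) shows that
$$
Z_n=\prod_{t\le n,\ t\text{ visit to }s}\frac{Q_t(X_t)}{p(X_t)},\qquad 0\le n\le H,
$$
is a nonnegative martingale with mean one. Ville's inequality [17] gives $\mathbb P(\max_{n\le H} Z_n\ge z)\le1/z$. By (3.1) and a union bound, with probability at least $1-e^{-\delta}$ we have
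$$
\max_{n\le H}\log Z_n\le\log\Gamma+(|A|+9)k\log R+\delta\tag{3.2}
$$
for every $k$ and every description with $k$ vertices.

From now on we fix a realization in $E$ that satisfies (3.2), together with $n$, $d$ and $S$ as in the statement. Put $k=|S|\ge2$. The rest of the argument is deterministic.

**Step 3: the description of $S$.** Let $d'$ be the power of two in $[d,2d)$, and take $B=\min\{d',\sqrt W\}$.

We build an ordered tree whose vertices carry words $v_i$, each a suffix of some leaf of $S$. The root carries $s$. Given $v_i$, its first visit is a visit to exactly one leaf $w_i$ of $S$. Since $S$ is a tree, $w_i$ is not a proper suffix of $v_i$, so it lies on the spine of $v_i$. The children of $i$ carry the branches of $v_i$ that have length at most $|w_i|$ and are visited by time $n$, in the order of their first visits.

Such a branch $bu$ is again a suffix of a leaf. Indeed $u\prec w_i$, so the leaf that receives the first visit to $bu$ cannot be a suffix of $u$.

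Up to time $n$, the visits to $v_i$ are the disjoint union of the visits to $w_i$ and of those to the words $v_j$, $j\in\mathrm{ch}(i)$. Hence the construction terminates, and $i\mapsto w_i$ is a bijection onto $S$. A branch of $v_i$ that is visited by time $n$, and is not one of these $v_j$, has $w_i$ as a suffix. We call such a branch *absorbed*.

Put $N_i=N_n(w_i)$, and let $q_i$ be given by (E2) for $w_i$. Let $\theta_i\ge 1$ be the least power of two with $\theta_i\ge N_i/(2R)$. Then $\theta_i\le N_i$ and $\theta_i-1<N_i/R$.

Let $Y_i$ be the set of ranks occupied by the words $v_j$, $j\in\mathrm{ch}(i)$, in the count list of $v_i$ with parameter $\theta_i$ at time $n$. This list contains at most $N_i/\theta_i\le2R$ absorbed branches, so $Y_i$ has the required form.

Let $e_i$ be the time of the $\theta_i$-th visit to $w_i$. Let $t_i$ be the minimum of $e_j$ over $j=i$ and all the descendants $j$ of $i$. Then $t_i\le n$ is a visit to $v_i$, and $t_i\le t_j$ for $j\in\mathrm{ch}(i)$. Define
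$$
m_i=\max\{1,M_{t_i}(v_i)\}\in[1,W/B],
$$
and, for $j\in\mathrm{ch}(i)$,
$$
n_j=N_{t_j}(w_i),\qquad c_j=\max\Bigl\{1,\ \frac1{m_j}\min\Bigl\{\frac{n_j}{4R},\frac WB\Bigr\}\Bigr\}.\tag{3.3}
$$
If $k_i>R$ or $|w_i|\le\prod_{j\in\mathrm{ch}(i)}c_j$, we make $i$ of the first kind, with $L_i=|w_i|$.

Otherwise we make $i$ of the second kind. For each child $j$ we then take $\eta_j=0$ if $M_{t_j}(v_j)<1$, and otherwise $\eta_j$ is the largest power of two not exceeding $m_j$. We let $r_j$ be the rank of $v_j$ in the mass list of $v_i$ with parameter $\eta_j$.

With either kind, $v_j$ enters the relevant list no later than $t_j$. By induction from the root, this description attaches the word $v_i$ to each vertex $i$, and locates $i$ at a time $\tau_i\le t_i\le e_i$.

**Step 4: comparison of $Z_n$ with the gain.** The times $t\le n$ assigned to $i$ are exactly the following:

- the visits to $w_i$ in $[\tau_i,n]$;
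- for each child $j$, the visits to $v_j$ in $[\tau_i,\tau_j)$ that are among the first $\theta_i-1$ visits to $v_j$.

The visits to $w_i$ before $\tau_i$ form a segment with at most $\theta_i-1<N_i/R$ elements. So does each of the $k_i$ sets in the second item. By (E2), the times assigned to $i$ therefore contribute at least
$$
N_iD(\hat p_n(\cdot|w_i);p)-(k_i+2)\log R
$$
to $\log Z_n$. Unassigned times contribute nothing. Summing over $i$,
$$
G_n(S)\le\log Z_n+3k\log R.\tag{3.4}
$$

**Step 5: the ranks.** Let $i$ be of the second kind and $j\in\mathrm{ch}(i)$. Then $r_j\le k_i+a_j$, where $a_j$ is the number of absorbed branches that have entered the mass list of $v_i$ with parameter $\eta_j$ by time $t_j$.

Suppose that $\eta_j\ge1$. Each of these branches has mass at least $m_j/2$ at time $t_j$. Their total mass is at most $M_{t_j}(w_i)\le\min\{n_j,W/B\}$.

Suppose that $\eta_j=0$. Then $m_j=1$ and $a_j\le n_j$. There are at most $2|A|B\le2|A|W/B$ branches $bu$ with $|u|<B$. A visited branch $bu$ with $|u|\ge B$ has mass at least $1$, so there are at most $W/B$ of those.

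In both cases
$$
a_j\le\frac{3|A|\min\{n_j,W/B\}}{m_j}\le12|A|R\,c_j .
$$
Since $k_i\le R$, we obtain $r_j\le R^2c_j$. For a vertex with $k_i>R$ we have instead $\log L_i\le\log H\le k_i$. Altogether,
$$
\log\Gamma\le\sum_i\log\min\Bigl\{|w_i|,\prod_{j\in\mathrm{ch}(i)}c_j\Bigr\}+2k\log R.\tag{3.5}
$$

**Step 6: summation over the tree.** Using logarithms in base $W$, put
$$
\gamma=\log_WB,\quad\lambda_i=\log_W|w_i|,\quad x_j=\log_Wc_j,\quad u_i=\log_W\frac{W}{Bm_i},
$$
$$
y_i=\min\Bigl\{\lambda_i,\sum_{j\in\mathrm{ch}(i)}x_j\Bigr\},\qquad\Delta_i=\sum_{j\in\mathrm{ch}(i)}u_j-u_i .
$$
We have $0\le\gamma\le1/2$ and $0\le u_i\le1-\gamma$. Also $\lambda_i\ge0$, because $k\ge2$, and $\lambda_i\le\gamma$ unless $\gamma=1/2$. The sum in (3.5) equals $(\log W)\sum_iy_i$, and
$$
\sum_i\Delta_i=-u_{\mathrm{root}}\le0.\tag{3.6}
$$
All the visits to $w_i$ but the first have $\ell_t\ge|w_i|$. Hence, for $t\le n$,
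$$
(N_t(w_i)-1)\,|w_i|\le W,\qquad M_t(v_i)\ge(N_t(w_i)-1)\min\{1,|w_i|/B\}.\tag{3.7}
$$
We deduce two properties.

**(a)** *Every $j\in\mathrm{ch}(i)$ satisfies $u_j\ge x_j$. If $x_j>0$, then also $u_j\ge x_j+\lambda_i-\gamma$.*

Indeed, (3.3) gives $c_jm_j\le W/B$. If $c_j>1$, then $1<c_jm_j\le n_j/(4R)$, so $c_jm_j\le n_j-1\le W/|w_i|$ by (3.7).

**(b)** *If some child of $i$ has $x_j>0$, then there is a child $j_0$ with*
$$
u_{j_0}\ge x_{j_0}+u_i-(\gamma-\lambda_i)^+ .
$$

Suppose first that $t_i<e_i$, and choose a child $j_0$ with $t_{j_0}=t_i$. Then $m_{j_0}\le m_i$, which proves (b) if $x_{j_0}=0$. If $x_{j_0}>0$, then $N_{t_i}(w_i)=n_{j_0}\ge2c_{j_0}m_{j_0}$.

Suppose next that $t_i=e_i$, and choose any child $j_0$ with $x_{j_0}>0$. Then $N_{t_i}(w_i)=\theta_i\ge n_{j_0}/(2R)\ge2c_{j_0}m_{j_0}$.

In both remaining cases $N_{t_i}(w_i)-1\ge c_{j_0}m_{j_0}$. By (3.7), $m_i\ge c_{j_0}m_{j_0}\min\{1,|w_i|/B\}$, which is (b).

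We now claim that every vertex satisfies
$$
y_i\le\gamma(1-\gamma)+\gamma\Delta_i.\tag{3.8}
$$
If $y_i=0$, this follows from $\Delta_i\ge-u_i\ge-(1-\gamma)$.

If $0<y_i\le\gamma$, apply (b) to $j_0$ and the first part of (a) to the other children. This gives $\Delta_i\ge\sum_jx_j-(\gamma-\lambda_i)^+\ge2y_i-\gamma$. The right side of (3.8) is then at least $\gamma(1-2\gamma)+2\gamma y_i\ge y_i$.

If $y_i>\gamma$, then $\lambda_i>\gamma$, so $\gamma=1/2$. Each $x_j$ is at most $u_j\le1/2$, so at least two children have $x_j>0$. One of them differs from $j_0$, and we apply the second part of (a) to it. This gives $\Delta_i\ge\sum_jx_j+\lambda_i-\frac12\ge2y_i-\frac12$, and (3.8) follows again.

At one vertex the term $\gamma(1-\gamma)$ can be saved. Choose $i$ with
$$
N_i\ge \frac{N_n(s)}k\ge \frac{W}{2R^2k},
$$
and put $\zeta=\log_W(8R^3k)$. By (3.7), $N_i|w_i|\le2W$, so $|w_i|\le4R^2k$ and $y_i\le\zeta$. If $t_i<e_i$, a child $j$ with $t_j=t_i$ has $u_j\ge u_i$, so $\Delta_i\ge0$. If $t_i=e_i$, then (3.7) gives
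$$
m_i\ge\max\Bigl\{1,\frac{\theta_i-1}B\Bigr\}\ge\frac{\theta_i}{2B}\ge\frac{W}{8R^3kB},
$$
so $\Delta_i\ge-u_i\ge-\zeta$. In both cases $y_i\le2\zeta+\gamma\Delta_i$.

We add this inequality to (3.8) for the other $k-1$ vertices and use (3.6):
$$
\sum_iy_i\le(k-1)\gamma(1-\gamma)+2\zeta .
$$
Since $\gamma(1-\gamma)\log W=\Phi(W,d')$, inequalities (3.2), (3.4) and (3.5) yield
$$
G_n(S)\le(k-1)\Phi(W,d')+2\log(8R^3k)+(|A|+14)k\log R+\delta .
$$
Finally $W\le4Rn$ and $d'\le2d$, so $\Phi(W,d')\le\Phi(n,d)+\log(8R)$. As $\log k\le k\le2(k-1)$ and $\log R\le3\log\log n$, the theorem is proved. ∎

### 3.2. Proof of Theorem 2.8

Under-estimation is excluded by the usual ergodic argument [6], which we give in the uniform form needed here.

**Lemma 3.9.** *If $w$ is an internal word, there exist $d_0$ and $\epsilon>0$ such that, almost surely for all large $n$, we have $\chi_w=1$ for all $d\ge d_0$ and $f\le\epsilon n$.*

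*Proof.* There is $v\succ w$ with $p(v)>0$ and $p(\cdot|v)\ne p(\cdot|w)$, since otherwise some suffix of $w$ would be a context. Take $d_0=|v|$, and let $S$ consist of the words $u\succeq w$ of length $d_0$ that are visited by time $n$. Then
$$
\mathcal L_n(S)-\mathcal L_n(\{w\})=\sum_{u\in S}N_n(u)D(\hat p_n(\cdot|u);\hat p_n(\cdot|w))-(|S|-1)f .
$$
By the ergodic theorem and Pinsker's inequality, the term $u=v$ eventually exceeds $cn$ for a deterministic $c>0$. It suffices to take $\epsilon=c|A|^{-d_0}$. ∎

Now let $s$ be a context. Apply Theorem 2.7 with $H=2^m$ and $\delta=2\log m$. The exceptional probabilities are summable in $m$. Moreover $N_n(s)/n\to p(s)>0$, so the condition on $N_n(s)$ eventually holds.

After increasing $C$ to absorb $\delta$, the Borel-Cantelli lemma shows that, almost surely for all large $n$,
$$
G_n(S)\le(|S|-1)\bigl(\Phi(n,d)+C\log\log n\bigr)
$$
for all $d\le n$ and all $s$-trees of height at most $d$ with $|S|\ge2$. An $s$-tree with one leaf has the same score as $\{s\}$. By (2.5), $\chi_s=0$ whenever $f\ge\Phi(n,d)+C\log\log n$.

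There are finitely many words of length at most $K$. Almost surely, those of positive probability are eventually visited, and the others never are. Take the largest $d_0$ and the smallest $\epsilon$ given by Lemma 3.9 for the internal ones. For large $n$, and all $(d,f)$ in the stated range, $\chi$ then equals $1$ on the internal words and $0$ on the contexts of length at most $K$. The conclusion follows from (2.4). ∎

### 3.3. Proof of Theorem 2.9

All the constants in this proof may depend on $\rho$.

**Step 1: the process.** Let $s=110$. To a binary string $\alpha=\alpha_1\cdots\alpha_l$, called an *address*, associate the word
$$
[\alpha]=(\alpha_l00)\cdots(\alpha_100)\,s .
$$
Thus $[\beta]\preceq[\alpha]$ exactly when $\beta$ is a prefix of $\alpha$. A *probe* at $\alpha$ is the word $[\alpha]\,\xi00$, where the *coin* $\xi$ is a new independent fair bit.

The process is a concatenation of independent, identically distributed blocks. A block first draws a *type* $(j,a)$, where $j\ge2$ and $1\le a\le j/2$ are integers, with probability
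$$
\pi_j=c\,j^{-7\rho-3}2^{-\rho j}.
$$
Here $c$ is the normalizing constant, and we call $j$ the *level* of the block. The block also draws a uniform *tag* $\omega\in\{0,1\}^{\lceil4\rho j\rceil}$. Put
$$
r=j-a,\qquad J=j^22^r,\qquad L=j^22^a,\qquad h=0^j1\,0^a1\,\omega .
$$
Since $a\le r$, we have $J^a\le L^r$. Every integer $0\le x<J^a$ therefore has $r$ digits $x_1,\dots,x_r$ in base $L$, the most significant first. We give it the address
$$
\alpha(x)=h\,0^{x_1}1\cdots0^{x_r}1 .
$$
A *trial* at $x$ consists of $r$ consecutive probes at $\alpha(x)$. It *succeeds* if all its coins equal $1$.

The block performs the following search, starting from $z_0=0$. At stage $i=1,\dots,a$ it makes trials at
$$
z_{i-1}+bJ^{a-i},\qquad b=J-1,J-2,\dots,1,
$$
in this order, until one succeeds. The position of that trial is $z_i$. If none succeeds, the search is *aborted*. The block is written as the marker $1010100$, followed by all the probes of its search, followed with probability $1/2$ by one extra $0$.

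There are constants $C_1,C_2$ such that, in a block of type $(j,a)$, each probe has length at most $C_1j^32^a$, and the whole block has length at most
$$
8+aJr\,C_1j^32^a\le C_2j^72^j .
$$
The block length thus has a finite moment of order $\rho$.

Consider the type, the tag and the choice of the extra $0$ of the current block, together with the part of this block already written. These data form an irreducible Markov chain on a countable set. The chain is positive recurrent, and the extra $0$ makes it aperiodic. We take its stationary version and let $X_t$ be the symbol written at time $t$. This process is stationary and ergodic, and assertion 1 holds.

The word $10101$ occurs only at the start of a block. Hence, given a past word containing a marker, earlier symbols do not affect the law of the next one. So almost every past ends with a finite context.

The word $110$ occurs only just before a coin. Hence $p(\cdot|v)$ is uniform on $\{0,1\}$ for every $v\succeq s$ with $p(v)>0$. On the other hand, $p(11010)>0$ and $p(1|11010)=0$. Since $110$ and $11010$ both end with $10$, no proper suffix of $s$ is a context. This proves assertion 2.

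**Step 2: one block.** Consider a block of type $(j,a)$ whose search is not aborted. We have $z_1<\dots<z_a$, and
$$
z_a\le z_i+\sum_{i'>i}(J-1)J^{a-i'}=z_i+J^{a-i}-1 .
$$
The failed trials of stage $i$ are at positions at least $z_i+J^{a-i}$. So *all* the failed trials are at positions larger than $z_a$, and each $z_i$ is tried exactly once.

Let $y_1,\dots,y_r$ be the digits of $z_a$. A position $x$ exceeds $z_a$ if and only if $\alpha(x)$ begins with one of the strings
$$
\beta_l=h\,0^{y_1}1\cdots0^{y_{l-1}}1\,0^{y_l+1},\qquad1\le l\le r .
$$
Consider the $a+r=j$ strings
$$
\alpha(z_1),\dots,\alpha(z_a),\ \beta_1,\dots,\beta_r.\tag{3.10}
$$
None is a prefix of another, and every address probed in the block begins with one of them. Each of the first $a$ receives exactly $r$ coins, all equal to $1$. As leaves, they will provide a total gain of at least $ar\log2=jg$, where
$$
g=\frac{ar}{j}\log2=\Phi(2^j,2^a).\tag{3.11}
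$$

**Step 3: the blocks in the sample.** For large $n$, let $j=j(n)$ be the largest integer with $n\pi_j\ge(\log n)^4$. Then
$$
n\pi_j=O((\log n)^4),\qquad j\log2=\rho^{-1}\log n+O(\log\log n).\tag{3.12}
$$
Number the blocks so that block $0$ contains time $0$. Only blocks $0,\dots,n$ can meet $[1,n]$. By the law of large numbers there is $\epsilon_1\in(0,1)$ such that, almost surely for large $n$, blocks $1,\dots,\lfloor\epsilon_1n\rfloor$ lie inside $[1,n]$.

Each of the following statements fails with probability $O(n^{-2})$.

- For every $1\le a\le j/2$, at least $(\log n)^3$ of the blocks $1,\dots,\lfloor\epsilon_1n\rfloor$ have type $(j,a)$. This follows from the Chernoff bound for binomial variables.
- No block of level $j$ among $1,\dots,n$ is aborted. Such a block is aborted with probability at most $a(1-2^{-r})^{J-1}\le je^{1-j^2}$.
- The blocks of level $j$ among $1,\dots,n$ have distinct tags. The expected number of pairs with equal tags is at most $(nj\pi_j)^22^{-4\rho j}=n^{-4+o(1)}$.

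Almost surely, then, all three statements hold for large $n$, and block $0$ does not have level $j(n)$.

We also apply Lemma A.2 along $H=2^m$ and use the inequality $D(P;Q)\le\sum_b(P(b)-Q(b))^2/Q(b)$. This gives $G_n(\{s\})\le8\log(2n)$, almost surely for large $n$.

Fix a large $n$ with all these properties. None of them involves $d$ or $f$.

**Step 4: a tree that beats the context.** If $d<2C_1j^3$, then $\Phi(n^{1/\rho},d)\le\log d=O(\log\log n)$, and assertion 3 is vacuous for $C$ large. Otherwise, let $a$ be the largest integer such that $a\le j/2$ and $C_1j^32^a\le d$. Then
$$
a\log2\ge\min\Bigl\{\log d,\frac{\log n}{2\rho}\Bigr\}-O(\log\log n).
$$
By (3.11), (3.12) and the monotonicity and Lipschitz properties of $\Phi$, there is a constant $C$, independent of $d$, such that
$$
g-1\ge\Phi(n^{1/\rho},d)-C\log\log n.\tag{3.13}
$$

Let $m\ge(\log n)^3$ be the number of blocks of type $(j,a)$ that lie inside $[1,n]$. Collect the following strings:

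- the strings (3.10) of each of these $m$ blocks;
- the string $h$ of the block that is unfinished at time $n$, if there is one and it has type $(j,a)$;
- the strings $0^{j'}1$ for $2\le j'<j$, the string $0^{j+1}$, and the strings $0^j10^{a'}1$ for $1\le a'\le j/2$ with $a'\ne a$.

Because the tags are distinct, no collected string is a prefix of another. Every probe whose coin falls in $[1,n]$ has an address that begins with one of them.

Let $S$ consist of the words $[\beta]$, for $\beta$ in this collection, that are visited by time $n$. It is an $s$-tree of height at most $d$. By Step 2,
$$
|S|\le(m+2)j,\qquad G_n(S)\ge mjg .
$$
If $0<f\le g-1$, then (2.5) and $g\le j$ give
$$
\begin{aligned}
\mathcal L_n(S)-\mathcal L_n(\{s\})&\ge mjg-8\log(2n)-(m+2)j(g-1)\\
&\ge mj-2j^2-8\log(2n)>0 .
\end{aligned}
$$
So $\chi_s=1$.

The proper suffixes of $s$ are internal words. Here $d\ge2C_1j^3\to\infty$ and $f\le j=o(n)$, so Lemma 3.9 gives $\chi_u=1$ for all $u\prec s$ when $n$ is large. By (2.4), $s$ is an internal node of $\hat T_n(d,f)$. Together with (3.13), this proves assertion 3. ∎

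## 4. Discussion

We have located the boundary between the pairs $(d,f)$ that are consistent for all stationary ergodic processes and those that are not, within $O(\log\log n)$. Its leading term does not involve the number of parameters per leaf. It measures how well a process can sort its own past fluctuations into a few leaves. In particular, the BIC penalty exceeds the minimal one by a factor $2(|A|-1)$ in the unrestricted case, but its order of growth is the right one.

The lower bound depends on how trees are counted. As in [6, 9], only visited leaves are charged, so a long path without branching costs nothing. The process of Theorem 2.9 builds such paths. Remark 2.12 shows that long repeats are the only obstruction to a penalty of order $\log\log n$, and that this obstruction can be read from the sample.

Garivier and Leonardi [9] proved that Rissanen's algorithm Context, run with a threshold at most $f$, returns a tree containing $\hat T_n(d,f)$. Theorem 2.9 therefore holds for that algorithm too. Theorem 2.8 does not transfer in this way, because its proof spreads the gain of a tree over all its leaves.

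Two questions remain open. We have not determined the term of order $\log\log n$, so the boundary case $f=\frac14\log n$ is undecided. Also, Theorem 2.9 shows that a finite moment of order $\rho$ for the cycle length still requires a penalty of at least $(\frac1{4\rho}-o(1))\log n$ in the unrestricted case. For $\rho>1$, we do not know whether this constant is sharp.

## Appendix A: Repeats and empirical frequencies

We keep the notation of Section 3.1. Let $p_{\min}$ be the smallest positive value of $p=p(\cdot|s)$. Since $p$ is not a point mass, all its values are at most $1-p_{\min}$. The event $E$ is the intersection of the events in the first two lemmas.

The first lemma begins with the classical argument that bounds repeat lengths under a finite energy condition (see [15]), applied here only to the visits to $s$.

**Lemma A.1.** *For $H$ large, (E1) holds with probability at least $1-1/H$.*

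*Proof.* Fix $u,b\in\{1,\dots,H\}$. By (2.2), the probability that the first $R$ visits $t\ge u$ to $s$ exist and all satisfy $X_t=X_{t-b}$ is at most $(1-p_{\min})^R$. For $H$ large, $H^2(1-p_{\min})^R\le1/H$. Suppose that none of these $H^2$ events occurs.

To each visit $t\le H$ to $s$, associate the integer interval $I_t=[t-\ell_t,t-1]\subset[1-H,H-1]$. If it is not empty, the sequence agrees on $I_t$ with its shift by some $b\in\{1,\dots,H\}$. Hence $I_t$ contains fewer than $R$ visits to $s$.

If one integer belonged to the intervals of $R+1$ visits, the interval of the last of these would contain the other $R$. So each integer belongs to at most $R$ intervals, and $\sum_t\ell_t\le2HR=W$. ∎

**Lemma A.2.** *With probability at least $1-4|A|/H$, every segment $U$ and every $a\in A$ satisfy*
$$
\Bigl|\sum_{t\in U}\bigl(\mathbf 1\{X_t=a\}-p(a)\bigr)\Bigr|\le\sqrt{2|U|\log H}.
$$

*Proof.* A nonempty segment is determined by its first element $u$, the length $l$ of its word, and its cardinality $m$. It consists of the first $m$ visits in $[u,H]$ to the word $X_{u-l}^{u-1}$, and this word is $\mathcal F_{u-1}$-measurable.

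Fix $u,l,m$ and $a$. When this word ends with $s$, the sum over these visits is, by (2.2), a martingale stopped after at most $m$ nonzero increments. Each increment lies in an interval of length one. By the Azuma-Hoeffding inequality, the absolute value of the sum exceeds $\sqrt{2m\log H}$ with probability at most $2H^{-4}$. There are at most $2|A|H^3$ choices of $(u,l,m,a)$. ∎

**Lemma A.3.** *For $H$ large, there is a deterministic set $\mathcal Q$ of at most $R^{|A|+2}$ distributions on the support of $p$ such that (E2) holds almost surely on the event of Lemma A.2.*

*Proof.* Let $\mathcal Q$ consist of the distributions $q$ on the support of $p$ that satisfy one of the following conditions:

- the coordinates of $q$ are multiples of $1/N$, for some integer $N\le R$;
- the coordinates of $q$ are multiples of $1/P$ and $\|q-p\|_\infty\le R/P$, for some power of two $P\in[1,2\sqrt H]$.

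Then $|\mathcal Q|\le R(R+1)^{|A|}+R(2R+1)^{|A|}\le R^{|A|+2}$.

Take $w$, $n$ and $N$ as in (E2), and write $\hat p=\hat p_n(\cdot|w)$. Almost surely, $\hat p$ is carried by the support of $p$. The value of $\Lambda_q$ on the visits $t\le n$ to $w$ is
$$
ND(\hat p;p)-ND(\hat p;q).
$$
If $N\le R$, take $q=\hat p$. The only segment with $|U|<N/R$ is empty, so (E2) holds.

If $N>R$, let $P$ be the power of two in $[\sqrt N,2\sqrt N)$. Round each coordinate of $\hat p$ up or down to a multiple of $1/P$, keeping the sum equal to one, and call the result $q$. By Lemma A.2,
$$
\|q-p\|_\infty\le\frac{1+\sqrt{2\log H}}{\sqrt N}\le\varepsilon:=2\sqrt{\frac{\log H}N}.
$$
For $H$ large we have $\varepsilon\le R/P$ and $\varepsilon\le p_{\min}/2$. Thus $q\in\mathcal Q$, and $q\ge p_{\min}/2$ on the support of $p$.

Bounding the Kullback-Leibler divergence by the chi-square divergence gives
$$
ND(\hat p;q)\le\frac{2|A|}{p_{\min}},\qquad D(p;q)\le\frac{2|A|\varepsilon^2}{p_{\min}} .
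$$
Also $|\log(q(a)/p(a))|\le2\varepsilon/p_{\min}$ on the support of $p$. For a segment $U$,
$$
\Lambda_q(U)=\sum_{a:\,p(a)>0}\log\frac{q(a)}{p(a)}\sum_{t\in U}\bigl(\mathbf 1\{X_t=a\}-p(a)\bigr)-|U|\,D(p;q).
$$
If $|U|<N/R$, Lemma A.2 yields
$$
|\Lambda_q(U)|\le\frac{|A|}{p_{\min}}\Bigl(\frac{4\sqrt2\log H}{\sqrt R}+\frac{8\log H}{R}\Bigr)\le\frac{14|A|}{p_{\min}} .
$$
For $H$ large, $14|A|/p_{\min}\le\log R$, and both parts of (E2) follow. ∎
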